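# Unique Solvability of Multi-Linear Systems with Quasi-$\mathcal M$-Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Wei proved that $\mathcal A\mathbf x^{m-1}=\mathbf b$ has a unique positive solution for every $\mathbf b>\mathbf 0$ if $\mathcal A$ is a semi-positive $\mathcal Z$-tensor. We replace the $\mathcal Z$-property by a condition on the off-diagonal entries that is necessary and sufficient for this conclusion to hold with every diagonal making the tensor semi-positive. The condition says that one polynomial matrix has nonnegative principal minors on the positive orthant. For $m=2$ it is the $\mathcal Z$-property. For $m\ge3$, in dimension $n$, it admits tensors with all but $mn(n-1)$ entries positive. We also characterize the real tensors for which unique positive solvability holds after every positive diagonal shift. Both characterizations allow lower-order terms of arbitrary signs.

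**Keywords.** Multi-linear system, $\mathcal M$-tensor, positive solution, $P_0$-matrix.

## 1 Introduction

Let $\mathcal A$ be a real tensor of order $m\ge2$ and dimension $n$. We consider the multi-linear equation $\mathcal A\mathbf x^{m-1}=\mathbf b$, where
$$(\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$
Its set of positive solutions is denoted by $(\mathcal A^{-1}\mathbf b)_{++}$. We write $\mathbf x^{[\alpha]}$ for a componentwise power. If $\mathcal A\mathbf x^{m-1}=\lambda\mathbf x^{[m-1]}$ with $\mathbf x\ne\mathbf 0$, then $\lambda$ is an eigenvalue, and the largest modulus of an eigenvalue is $\rho(\mathcal A)$.

A *$\mathcal Z$-tensor* has no positive off-diagonal entry, so it has the form $s\mathcal I-\mathcal B$ with $\mathcal B\ge0$. It is a *nonsingular $\mathcal M$-tensor* if $s>\rho(\mathcal B)$. By [7], this happens exactly when it is *semi-positive*, that is, when $\mathcal A\mathbf x^{m-1}>\mathbf 0$ for some $\mathbf x>\mathbf 0$. The main theorem of [8] therefore reads as follows.

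**Theorem 1.1 (Ding and Wei 2016).** *If $\mathcal A$ is a semi-positive $\mathcal Z$-tensor, then $(\mathcal A^{-1}\mathbf b)_{++}$ has exactly one element for every $\mathbf b>\mathbf 0$.*

Gowda, Luo, Qi and Xiu [10], Li, Guan and Wang [13] and Guo [12] keep the $\mathcal Z$-property and treat more general right-hand sides. Liu, Li and Vong [15] obtain solvability results from tensor splittings. Another sufficient condition, recorded in [5, Lemma 2], asks that $\mathbf x\mapsto(\eta\mathcal I-\mathcal A)\mathbf x^{m-1}$ be increasing on a suitable cone. Like Theorem 1.1, these results rest on order-preserving maps. Mo and Wei [16] study the existence of nonnegative solutions for $\mathcal M_z$-tensors.

The conclusion of Theorem 1.1 has also been stated for all $\mathcal H^+$-tensors and for all semi-positive tensors; see [5, Lemma 3 and Corollary 1]. Some further hypothesis is needed there, because the strictly diagonally dominant system $x_1^2+\frac12x_2^2=1$, $\frac14x_2^2=1$ has no real solution.

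We determine exactly what must be assumed about the off-diagonal entries.

- The conclusion of Theorem 1.1 holds for every diagonal making the tensor semi-positive if and only if the tensor is *quasi-$\mathcal Z$* (Theorem 4.3). For these tensors, solvability for all $\mathbf b>\mathbf 0$ is still decided by one eigenvalue (Theorem 4.4).
- The conclusion holds for $\mathcal A+\mathcal D$, for every positive diagonal $\mathcal D$, if and only if $\mathcal A$ is *quasi-$\mathcal M$* (Theorem 4.2). Under a nonsingularity condition it also holds for $\mathcal A$ itself (Theorem 3.2).
- For $m,n\ge3$, the new classes contain tensors whose solution is not an increasing function of $\mathbf b$, and tensors with all but $mn(n-1)$ entries positive (Section 6).

Several of the ideas have earlier sources. Sandberg and Willson [19] showed that $P_0$-matrices govern the unique solvability of linear systems perturbed by increasing diagonal maps. The matrix case of Theorem 4.2 is a classical description of M-matrices [1, Chapter 6]. Division by $x_i^{m-1}$, and the convexity in Section 6.1, are discrete forms of devices of Brezis and Oswald [3] and Díaz and Saá [6]. Our degree comparison follows the theory of weakly univalent maps [11]. Lins [14] used analyticity to pass from a bounded fixed-point set to a single point, for nonexpansive maps.

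Section 2 contains the definitions and tools. Sections 3 and 4 prove the main results, Section 5 specializes them to non-homogeneous equations, and Section 6 gives examples.

## 2 Quasi-$\mathcal Z$-Tensors and Quasi-$\mathcal M$-Tensors

### 2.1 $P_0$-Matrices

A real square matrix $N$ is a *$P_0$-matrix* if all its principal minors are nonnegative. For a diagonal matrix $\Delta$ we have $\det(N+\Delta)=\sum_I\det N_{II}\prod_{j\notin I}\Delta_{jj}$. This identity yields the following standard facts; see also [4, Chapter 3].

**(P1)** If $N$ is $P_0$, then $\det(N+\Delta)>0$ for all positive diagonal $\Delta$. Conversely, $N$ is $P_0$ if these determinants are all nonnegative, or all nonzero.

**(P2)** The $P_0$-property is preserved by limits, by adding a nonnegative diagonal matrix, and by multiplying by one on either side.

**(P3)** A weakly row diagonally dominant matrix with nonnegative diagonal is $P_0$.

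### 2.2 Definitions

We include lower-order terms from the start. Let
$$F(\mathbf x)=\mathcal A\mathbf x^{m-1}+\mathcal A_{m-1}\mathbf x^{m-2}+\dots+\mathcal A_2\mathbf x,$$
where $\mathcal A_p$ is any real tensor of order $p$. For a diagonal tensor $\mathcal D$ with diagonal entries $\delta_1,\dots,\delta_n$, put $F_{\mathcal D}(\mathbf x)=F(\mathbf x)+\mathcal D\mathbf x^{m-1}$. We call $\mathcal D$ positive if all $\delta_i>0$. We call $F$ semi-positive if $F(\mathbf x)>\mathbf 0$ for some $\mathbf x>\mathbf 0$.

Throughout, $d=m-1$, $X=\operatorname{diag}(\mathbf x)$ and $t^\pm=\max\{\pm t,0\}$. For $\mathbf x>\mathbf 0$ define
$$L(\mathbf x)=F'(\mathbf x)X-d\operatorname{diag}(F(\mathbf x)),\qquad K(\mathbf x)=L(\mathbf x)+d\operatorname{diag}(F(\mathbf x)^+).$$
The matrix $L$ is the same for $F$ and for every $F_{\mathcal D}$, so it does not involve the diagonal of $\mathcal A$. If $F$ is homogeneous of degree $d$, Euler's identity gives $L(\mathbf x)\mathbf 1=\mathbf 0$. The functions $g_i(\mathbf x)=F_i(\mathbf x)/x_i^d$ satisfy
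$$g'(\mathbf x)=X^{-d}L(\mathbf x)X^{-1}.\tag{1}$$

**Definition 2.1 (quasi-$\mathcal Z$).** The map $F$ is *quasi-$\mathcal Z$* if $L(\mathbf x)$ is a $P_0$-matrix for every $\mathbf x>\mathbf 0$.

**Definition 2.2 (quasi-$\mathcal M$).** The map $F$ is *quasi-$\mathcal M$* if

- **(M1)** $F_i(\mathbf x)\le0$ whenever $\mathbf x\ge\mathbf 0$ and $x_i=0$;
- **(M2)** $K(\mathbf x)$ is a $P_0$-matrix for every $\mathbf x>\mathbf 0$;
- **(M3)** $F_{\varepsilon\mathcal I}$ is semi-positive for every $\varepsilon>0$.

We also use the nonsingularity condition

- **(M4)** $\mathbf y\ge\mathbf 0$ and $\mathcal A\mathbf y^{m-1}\le\mathbf 0$ imply $\mathbf y=\mathbf 0$.

A tensor $\mathcal A$ has one of these properties if the map $\mathbf x\mapsto\mathcal A\mathbf x^{m-1}$ has it. Condition (M1) passes from $F$ to every $F_{\mathcal D}$. By (P2), so does (M2) when $\mathcal D\ge0$.

For a $\mathcal Z$-tensor, $L(\mathbf x)$ has nonpositive off-diagonal entries and zero row sums. By (P3), every $\mathcal Z$-tensor is quasi-$\mathcal Z$. For $m=2$ the converse holds too, since $L_{ii}(\mathbf x)=-\sum_{j\ne i}a_{ij}x_j$.

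**Proposition 2.3.** *A quasi-$\mathcal Z$ map satisfies (M1) and (M2).*

*Proof.* Condition (M2) follows from (P2). By (1), $g_i$ is nondecreasing in $x_i$. Fix positive values of the other coordinates. Then $F_i(\mathbf x)\le Cx_i^d$ for $0<x_i\le1$, with a constant $C$. Letting $x_i\to0$ gives (M1) when the other coordinates are positive, and continuity gives it in general. ∎

### 2.3 Two Classical Theorems

**Theorem 2.4 (Moré and Rheinboldt 1973 [17]).** *Let $H:\mathbb R^n_{++}\to\mathbb R^n$ be continuously differentiable, with $H'(\mathbf x)$ a $P_0$-matrix everywhere. For any distinct $\mathbf x,\mathbf y>\mathbf 0$ there is an index $i$ such that*
$$x_i\ne y_i\quad\text{and}\quad(x_i-y_i)\big(H_i(\mathbf x)-H_i(\mathbf y)\big)\ge0.$$

**Theorem 2.5 (Sullivan 1971 [20]; see [2, Section 11.2]).** *If $V$ is a real algebraic set and $p\in V$, then the local Euler characteristic $\chi(V,V\setminus\{p\})$ is odd.*

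In particular, no neighborhood of $p$ in $V$ is homeomorphic to $[0,1)$ with $p$ corresponding to $0$, because the local homology would then vanish.

We also use Brouwer's fixed-point theorem, invariance of domain and the basic properties of the degree [9, Chapter IV]. Among these is the fact that an injective continuous map from a connected open subset of $\mathbb R^N$ into $\mathbb R^N$ has constant local degree. If such a map is continuously differentiable, its Jacobian determinant therefore cannot take both signs.

## 3 Existence and Uniqueness of Positive Solutions

The next lemma takes the place of order preservation.

**Lemma 3.1.** *Let $F$ satisfy (M2).*

*(a) If $F$ is semi-positive, then for every nonzero $\mathbf y\ge\mathbf 0$ there is an index $i$ with $y_i>0$ and $(\mathcal A\mathbf y^{m-1})_i\ge0$.*

*(b) Let $\mathcal D$ be a positive diagonal tensor and let $\mathbf b,\mathbf x,\mathbf y>\mathbf 0$. Suppose that for each $i$, either $x_i=y_i$ or $F_{\mathcal D}(\mathbf x)_i=F_{\mathcal D}(\mathbf y)_i=b_i$. Then $\mathbf x=\mathbf y$.*

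*Proof.* Define the continuously differentiable map
$$H_i(\mathbf x)=\big(F_i(\mathbf x)^+\big)^2-\big(g_i(\mathbf x)^-\big)^2.$$
Row $i$ of $K$ equals row $i$ of $F'X$ where $F_i\ge0$, and row $i$ of $L$ where $F_i\le0$. Together with (1), this gives
$$H'(\mathbf x)=\operatorname{diag}\big(2F_i^++2F_i^-x_i^{-2d}\big)\,K(\mathbf x)\,X^{-1}.$$
By (P2), Theorem 2.4 applies to $H$.

(a) Choose $\mathbf u>\mathbf 0$ with $F(\mathbf u)>\mathbf 0$. Let $x_i(T)=Ty_i$ if $y_i>0$, and $x_i(T)=u_i$ otherwise. For large $T$ we have $x_i(T)>u_i$ on the support of $\mathbf y$. Theorem 2.4 then gives an index $i$ in this support with $H_i(\mathbf x(T))\ge H_i(\mathbf u)>0$, so that $F_i(\mathbf x(T))>0$. One index works along a sequence $T\to\infty$. Dividing by $T^d$ and passing to the limit proves (a).

(b) If $F_{\mathcal D}(\mathbf x)_i=b_i$, then $H_i(\mathbf x)=\phi_i(x_i)$, where
$$\phi_i(t)=\big((b_i-\delta_it^d)^+\big)^2-\big((\delta_i-b_it^{-d})^+\big)^2.$$
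Since $b_i,\delta_i>0$, this function is strictly decreasing on $(0,\infty)$. Hence $(x_i-y_i)(H_i(\mathbf x)-H_i(\mathbf y))<0$ at every index with $x_i\ne y_i$. Theorem 2.4 forces $\mathbf x=\mathbf y$. ∎

**Theorem 3.2.** *Let $F$ satisfy (M1), (M2) and (M4). For every $\mathbf b>\mathbf 0$, the equation $F(\mathbf x)=\mathbf b$ has exactly one nonnegative solution, and this solution is positive.*

*Proof of existence.* The set $C=\{\mathbf x\ge\mathbf 0:F(\mathbf x)\le\mathbf b\}$ is bounded. Otherwise a limit of vectors $\mathbf x/\|\mathbf x\|$, with $\mathbf x\in C$ and $\|\mathbf x\|\to\infty$, would violate (M4). Choose $R>0$ with $C\subset[0,R)^n$. By Brouwer's theorem, some $\mathbf x\in[0,R]^n$ satisfies
$$x_i=\min\big\{R,\ (x_i-F_i(\mathbf x)+b_i)^+\big\},\qquad i=1,\dots,n.$$
If $x_i=0$, then $F_i(\mathbf x)\ge b_i>0$, contrary to (M1). Thus $\mathbf x>\mathbf 0$, and the displayed equations give $F(\mathbf x)\le\mathbf b$. Hence $\mathbf x\in C$, so all $x_i<R$, and the same equations give $F(\mathbf x)=\mathbf b$. ∎

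*Proof of uniqueness.* By (M1), every nonnegative solution is positive. We prove the following statement by induction on $k$.

> $(U_k)$ For any fixed positive $x_{k+1},\dots,x_n$, the first $k$ equations have at most one positive solution $(x_1,\dots,x_k)$.

Statement $(U_0)$ is trivial, and $(U_n)$ is the assertion. Assume $(U_{k-1})$ and fix $x_{k+1},\dots,x_n>0$. Let $G:\mathbb R^k\to\mathbb R^k$ consist of the first $k$ components of $F-\mathbf b$. Put $V=G^{-1}(\mathbf 0)$ and $S=V\cap\mathbb R^k_+$. By (M1) we also have $S=V\cap\mathbb R^k_{++}$, so $S$ is both open and closed in $V$.

*The set $S$ is compact.* If it were unbounded, normalization would give a nonzero $\mathbf y\in\mathbb R^n_+$ with $y_i=0$ for $i>k$ and $(\mathcal A\mathbf y^{m-1})_i=0$ for $i\le k$. For $i>k$, (M1) gives
$$(\mathcal A\mathbf y^{m-1})_i=\lim_{T\to\infty}T^{-d}F_i(T\mathbf y)\le0.$$
This contradicts (M4).

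*The set $S$ is finite.* By $(U_{k-1})$, the coordinate $x_k$ is injective on $S$. It therefore maps $S$ homeomorphically onto a compact semi-algebraic subset of $\mathbb R$, which is a finite disjoint union of points and closed intervals. An endpoint of a nondegenerate interval in this union would contradict Theorem 2.5, since $S$ is open in $V$.

*The set $S$ has at most one point.* Suppose that $\mathbf p\ne\mathbf q$ lie in $S$. For $\mathbf a\in\{\mathbf p,\mathbf q\}$ and $\varepsilon>0$, put
$$G_{\mathbf a}(\mathbf z)=G(\mathbf z)+\varepsilon\big(\mathbf z^{[d]}-\mathbf a^{[d]}\big).$$
Lemma 3.1(b), with $\mathcal D=\varepsilon\mathcal I$ and right-hand sides $b_i+\varepsilon a_i^d$ for $i\le k$, shows that $\mathbf a$ is the only positive zero of $G_{\mathbf a}$.

Take an open ball $B$ about $\mathbf p$ whose closure lies in $\mathbb R^k_{++}$ and contains no other point of $S$. For small $\varepsilon$,
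$$\deg(G_{\mathbf p},B,\mathbf 0)=\deg(G,B,\mathbf 0)=\deg(G_{\mathbf q},B,\mathbf 0)=0.$$
On the other hand, $F_i=b_i>0$ at $(\mathbf p,x_{k+1},\dots,x_n)$ for $i\le k$. Thus $G_{\mathbf p}'(\mathbf p)\operatorname{diag}(\mathbf p)$ is the leading $k\times k$ block of $K$ at this point plus a positive diagonal matrix. Its determinant is positive by (P1), so $\deg(G_{\mathbf p},B,\mathbf 0)=1$. This contradiction proves $(U_k)$. ∎

## 4 Equivalent Conditions

We first show that uniqueness forces the conditions on principal minors.

**Lemma 4.1.** *Suppose that $F_{\mathcal D}(\mathbf x)=\mathbf b$ has at most one positive solution for every $\mathbf b>\mathbf 0$ and every real diagonal $\mathcal D$. Then $F$ is quasi-$\mathcal Z$. If this is assumed only for positive diagonal $\mathcal D$, then $F$ satisfies (M2).*

*Proof.* Identify $\mathcal D$ with $\boldsymbol\delta\in\Gamma$, where $\Gamma=\mathbb R^n$ in the first case and $\Gamma=\mathbb R^n_{++}$ in the second. By hypothesis, the map
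$$\Phi(\mathbf x,\boldsymbol\delta)=\big(F_{\mathcal D}(\mathbf x),\boldsymbol\delta\big)\quad\text{on}\quad W=\{(\mathbf x,\boldsymbol\delta)\in\mathbb R^n_{++}\times\Gamma:F_{\mathcal D}(\mathbf x)>\mathbf 0\}\tag{2}$$
is injective.

Put $\mathbf c(\mathbf x)=\mathbf 0$ in the first case and $\mathbf c(\mathbf x)=F(\mathbf x)^+$ in the second. For $\mathbf x>\mathbf 0$, the pair $(\mathbf x,\boldsymbol\delta)$ lies in $W$ exactly when $\mathbf r:=F_{\mathcal D}(\mathbf x)-\mathbf c(\mathbf x)>\mathbf 0$. Hence $(\mathbf x,\boldsymbol\delta)\mapsto(\mathbf x,\mathbf r)$ is a homeomorphism of the open set $W$ onto $\mathbb R^{2n}_{++}$, and $W$ is connected. Moreover,
$$\det\Phi'(\mathbf x,\boldsymbol\delta)\cdot\det X=\det\big(L(\mathbf x)+d\operatorname{diag}(\mathbf c(\mathbf x))+d\operatorname{diag}(\mathbf r)\big).$$
For fixed $\mathbf x$, this is positive when $\mathbf r$ is a large multiple of $\mathbf 1$. Since $\det\Phi'$ cannot take both signs, it is nonnegative for all $\mathbf x,\mathbf r>\mathbf 0$. By (P1), $L(\mathbf x)+d\operatorname{diag}(\mathbf c(\mathbf x))$ is a $P_0$-matrix. ∎

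**Theorem 4.2.** *The map $F$ is quasi-$\mathcal M$ if and only if $F_{\mathcal D}(\mathbf x)=\mathbf b$ has exactly one positive solution for every positive diagonal $\mathcal D$ and every $\mathbf b>\mathbf 0$.*

*Proof.* Let $F$ be quasi-$\mathcal M$, let $\mathcal D$ be positive, and take $0<\varepsilon<\min_i\delta_i$. Apply Lemma 3.1(a) to $F_{\varepsilon\mathcal I}$. For each nonzero $\mathbf y\ge\mathbf 0$, it gives an index $i$ with
$$\big((\mathcal A+\mathcal D)\mathbf y^{m-1}\big)_i\ge(\delta_i-\varepsilon)y_i^d>0.$$
Thus $F_{\mathcal D}$ satisfies (M4), as well as (M1) and (M2), and Theorem 3.2 applies.

Conversely, assume the solvability property. Then (M3) is immediate, and (M2) follows from Lemma 4.1. The map (2), with $\Gamma=\mathbb R^n_{++}$, is a continuous bijection of $W$ onto $\mathbb R^{2n}_{++}$. By invariance of domain it is a homeomorphism.

Suppose that (M1) fails, so that $F_i(\mathbf z)>0$ for some $\mathbf z\ge\mathbf 0$ with $z_i=0$. By continuity we may take the other coordinates of $\mathbf z$ positive. Then $F_{\mathcal D}(\mathbf z)>\mathbf 0$ for some positive $\mathcal D$. The points $(\mathbf z+t\mathbf e_i,\boldsymbol\delta)$ lie in $W$ for small $t>0$, and their images under $\Phi$ converge in $\mathbb R^{2n}_{++}$ as $t\to0$. Hence $(\mathbf z,\boldsymbol\delta)\in W$, which contradicts $z_i=0$. ∎

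We can now identify the exact replacement for the $\mathcal Z$-property in Theorem 1.1.

**Theorem 4.3.** *The following conditions on $F$ are equivalent.*

1. *$F$ is quasi-$\mathcal Z$.*
2. *For every real diagonal $\mathcal D$ such that $F_{\mathcal D}$ is semi-positive, and every $\mathbf b>\mathbf 0$, the equation $F_{\mathcal D}(\mathbf x)=\mathbf b$ has exactly one positive solution.*
3. *For every real diagonal $\mathcal D$ and every $\mathbf b>\mathbf 0$, that equation has at most one positive solution.*

*When they hold, the solution in condition 2 is a real-analytic function of $\mathbf b$.*

*Proof.* Assume condition 1, and let $F_{\mathcal D}$ be semi-positive. For small $\varepsilon>0$, the map $F_{\mathcal D-\varepsilon\mathcal I}$ is still semi-positive, and it is quasi-$\mathcal Z$. By Proposition 2.3 it is quasi-$\mathcal M$. Theorem 4.2, with the shift $\varepsilon\mathcal I$, gives condition 2.

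Condition 2 implies condition 3, because there is no positive solution unless $F_{\mathcal D}$ is semi-positive. Condition 3 implies condition 1 by Lemma 4.1.

At a solution, $F_{\mathcal D}'(\mathbf x)X=L(\mathbf x)+d\operatorname{diag}(\mathbf b)$ is nonsingular by (P1). The analytic inverse function theorem gives the last assertion. ∎

The criterion $s>\rho(\mathcal B)$ and the Collatz–Wielandt formula also extend. Define
$$\tau(\mathcal A)=\sup_{\mathbf x>\mathbf 0}\ \min_i\frac{(\mathcal A\mathbf x^{m-1})_i}{x_i^{m-1}}.$$
Then $\mathcal A-t\mathcal I$ is semi-positive exactly when $t<\tau(\mathcal A)$. In particular, $\tau(s\mathcal I-\mathcal B)=s-\rho(\mathcal B)$ for $\mathcal B\ge0$.

**Theorem 4.4.** *Let $\mathcal A$ be a quasi-$\mathcal Z$-tensor. Then $\tau(\mathcal A)$ is the smallest eigenvalue of $\mathcal A$ having a nonnegative eigenvector, and every positive eigenvector belongs to it. Moreover,*
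$$\tau(\mathcal A)=\min_{\mathbf y\ge\mathbf 0,\ \mathbf y\ne\mathbf 0}\ \max_{i:\,y_i>0}\frac{(\mathcal A\mathbf y^{m-1})_i}{y_i^{m-1}}.\tag{3}$$
*For $\mathbf b>\mathbf 0$, the set $(\mathcal A^{-1}\mathbf b)_{++}$ has one element if $\tau(\mathcal A)>0$, and is empty otherwise.*

*Proof.* Write $\tau=\tau(\mathcal A)$. The last assertion follows from Theorem 4.3 and the definition of $\tau$. Applying Lemma 3.1(a) to $\mathcal A-t\mathcal I$ for all $t<\tau$ shows that each maximum in (3) is at least $\tau$. So $\tau$ is finite, and every eigenvalue with a nonnegative eigenvector is at least $\tau$. For a positive eigenvector, the definition of $\tau$ gives the reverse inequality.

Take $t_k<\tau$ with $t_k\to\tau$, and let $\mathbf x_k>\mathbf 0$ solve $(\mathcal A-t_k\mathcal I)\mathbf x_k^{m-1}=\mathbf 1$. A convergent subsequence would give $\mathbf x\ge\mathbf 0$ with $(\mathcal A-\tau\mathcal I)\mathbf x^{m-1}=\mathbf 1$. A small positive perturbation of $\mathbf x$ would then show that $\mathcal A-\tau\mathcal I$ is semi-positive, which is false.

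Thus $\|\mathbf x_k\|\to\infty$. Any limit point of $\mathbf x_k/\|\mathbf x_k\|$ is a nonnegative eigenvector for $\tau$, and it attains the minimum in (3). ∎

## 5 Non-Homogeneous Left-Hand Sides

For a quasi-$\mathcal Z$ map, solvability is decided by the leading tensor.

**Corollary 5.1.** *Let $F$ be quasi-$\mathcal Z$, with leading tensor $\mathcal A$, and let $\mathbf b>\mathbf 0$. Then $F(\mathbf x)=\mathbf b$ has exactly one positive solution if $\tau(\mathcal A)>0$, and none otherwise.*

*Proof.* The matrix $L$ associated with $\mathcal A$ is $\lim_{T\to\infty}T^{-d}L(T\mathbf x)$, so $\mathcal A$ is quasi-$\mathcal Z$.

If $\tau(\mathcal A)>0$, choose $\mathbf x>\mathbf 0$ with $\mathcal A\mathbf x^{m-1}>\mathbf 0$. Then $F(T\mathbf x)>\mathbf 0$ for large $T$, and Theorem 4.3 applies. Conversely, if a positive solution exists, then $F_{-\varepsilon\mathcal I}$ is semi-positive for some $\varepsilon>0$. Lemma 3.1(a) and (3) give $\tau(\mathcal A)\ge\varepsilon$. ∎

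Ding and Wei treat the case in which $\mathcal A$ is a $\mathcal Z$-tensor and $\mathcal A_p=-\mathcal B_p\le0$. There $L(\mathbf x)$ has nonpositive off-diagonal entries, and
$$L(\mathbf x)\mathbf 1=\sum_{p=2}^{m-1}(m-p)\mathcal B_p\mathbf x^{p-1}\ge\mathbf 0.$$
By (P3), their non-homogeneous theorem is a special case of Corollary 5.1.

## 6 Tensors with Positive Off-Diagonal Entries

### 6.1 Symmetric Tensors

**Proposition 6.1.** *A symmetric tensor $\mathcal A$ is quasi-$\mathcal Z$ if and only if $\psi(\mathbf y)=\mathcal A(\mathbf y^{[1/m]})^m$ is convex on $\mathbb R^n_{++}$, where $\mathcal A\mathbf x^m=\mathbf x^\top\mathcal A\mathbf x^{m-1}$.*

*Proof.* With $\mathbf x=\mathbf y^{[1/m]}$ we have $\nabla\psi(\mathbf y)=g(\mathbf x)$. By (1), $\nabla^2\psi(\mathbf y)=\frac1mX^{1-m}L(\mathbf x)X^{-m}$. This symmetric matrix is positive semidefinite exactly when it is $P_0$, and hence exactly when $L(\mathbf x)$ is $P_0$. ∎

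### 6.2 A Dense Family

Let $m\ge3$ and $n\ge2$. Let $\mathcal E$ have entry $1$ at every permutation of an index tuple $(i,j,\dots,j)$ with $i\ne j$, and entry $0$ elsewhere. It has $mn(n-1)$ nonzero entries.

**Theorem 6.2.** *If every off-diagonal entry of $\mathcal A+\mathcal E$ has modulus at most $\frac25n^{2-m}$, then $\mathcal A$ is quasi-$\mathcal Z$. The constant $\frac25$ cannot be replaced by any number greater than $2$.*

*Proof.* Let $F(\mathbf x)=\mathcal A\mathbf x^{m-1}$. By homogeneity it suffices to consider $\mathbf x>\mathbf 0$ with $\sum_jx_j=1$. Put
$$\eta=\tfrac25,\qquad\mu=\sum_jx_j^{m-1}\ge n^{2-m},\qquad\xi_j=x_j^{m-2}/\mu,$$
so that $\sum_jx_j\xi_j=1$.

We have $(\mathcal E\mathbf x^{m-1})_i=\sum_{j\ne i}(x_j^d+d\,x_i^{d-1}x_j)$. For $j\ne i$, the tensor $\mathcal A+\mathcal E$ contributes at most $d\eta n^{2-m}$ in modulus to $\partial_jF_i$. Define $c_{ij}=-\partial_jF_i(\mathbf x)/(d\mu)$ for $j\ne i$, and $c_{ii}=2\xi_i$. Since $L=L(\mathbf x)$ has zero row sums,
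$$|c_{ij}-\xi_i-\xi_j|\le\eta,\qquad(L\mathbf v)_i=d\mu\sum_jc_{ij}x_j(v_i-v_j).\tag{4}$$

By (P1), it suffices to exclude $(L+\Delta)\mathbf v=\mathbf 0$ with $\Delta$ positive diagonal and $\mathbf v\ne\mathbf 0$. Such a vector is not constant. If $v_k$ and $v_l$ are its largest and smallest entries, then (4) gives
$$(L\mathbf v)_k-(L\mathbf v)_l\ge d\mu\sum_jx_j(\xi_j-\eta)(v_k-v_l)=d\mu(1-\eta)(v_k-v_l)>0.$$
Thus $\Delta_{kk}v_k<\Delta_{ll}v_l$, which rules out $v_k\ge0\ge v_l$. After a change of sign if necessary, $\mathbf v>\mathbf 0$ and $L\mathbf v<\mathbf 0$.

Put $\mathbf r=(\max_jv_j)\mathbf 1-\mathbf v\ge\mathbf 0$, and scale $\mathbf v$ so that $\sum_jx_jr_j=1$. Let $\beta=\sum_jx_j\xi_jr_j$. From $L\mathbf r>\mathbf 0$ and (4) we obtain
$$(\xi_i+1+\eta)\,r_i\ge\xi_i-\eta+\beta,\qquad i=1,\dots,n.$$
An index with $r_i=0$ gives $\beta\le\eta$. For every index, the inequality can be written as
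$$r_i\ge1-\frac{1+2\eta-\beta}{\xi_i+1+\eta},$$
where the numerator is positive. Multiply by $x_i\xi_i$ and sum. Jensen's inequality for the concave function $t/(t+1+\eta)$ yields
$$\beta\ge1-\frac{1+2\eta-\beta}{2+\eta}.$$
Hence $\beta\ge(1-\eta)/(1+\eta)=\frac37>\eta$, a contradiction.

For the last assertion, let $\mathcal J$ be the all-ones tensor and take $\mathcal A=-\mathcal E+cn^{2-m}\mathcal J$. Then $L_{ii}(\mathbf 1)=d(n-1)(2-c)$, which is negative for $c>2$. ∎

For example, let
$$\mathcal A=s\mathcal I-\mathcal E+cn^{2-m}\mathcal J,\qquad0<c\le\tfrac25.$$
The vector $\mathbf 1$ is an eigenvector. By Theorem 4.4, the equation has a unique positive solution for every $\mathbf b>\mathbf 0$ exactly when $s>m(n-1)-cn$. In that case all but $mn(n-1)$ of the $n^m$ entries of $\mathcal A$ are positive.

For $n\ge3$, fix $\mathbf x>\mathbf 0$ close enough to $\mathbf e_3$ that $\partial_2F_1(\mathbf x)>0$. For large $s$ we have $\mathbf b=F(\mathbf x)>\mathbf 0$ and
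$$\big(F'(\mathbf x)^{-1}\big)_{12}=-\frac{\partial_2F_1(\mathbf x)}{s^2d^2(x_1x_2)^{d-1}}+O(s^{-3})<0.$$
Increasing $b_2$ then decreases $x_1$. By contrast, the positive solution of a nonsingular $\mathcal M$-equation is always an increasing function of $\mathbf b$ [8].

### 6.3 Three Small Examples

**Example 6.3.** Consider the symmetric system
$$s x_i^2-2x_i(x_j+x_k)-x_j^2-x_k^2+t\,x_jx_k=b_i,\qquad\{i,j,k\}=\{1,2,3\}.$$
Its tensor is a $\mathcal Z$-tensor only for $t\le0$. It is quasi-$\mathcal Z$ exactly for $t\le2$, as we now check.

For $t>2$, (M1) fails at $(0,1,1)^\top$. For $t=2$, the symmetric matrix $XL$ has zero row sums and off-diagonal entries $-2x_ix_j(x_i+x_j-x_k)$. Its determinant is zero, and its diagonal entries are $2x_i[x_i(x_j+x_k)+(x_j-x_k)^2]>0$. Each principal minor of order two equals
$$4x_1x_2x_3\Big[\sum_ix_i(x_i-x_j)(x_i-x_k)+3x_1x_2x_3\Big],$$
which is positive by Schur's inequality. So $XL$ is positive semidefinite. Passing to $t<2$ adds the positive semidefinite matrix $(2-t)x_1x_2x_3(3I-\mathbf 1\mathbf 1^\top)$.

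Since $\mathbf 1$ is an eigenvector, for $t\le2$ the system has a unique positive solution for every $\mathbf b>\mathbf 0$ if and only if $s>6-t$. For each $t>2$, Theorem 4.3 shows that some choice of the three diagonal entries and of $\mathbf b>\mathbf 0$ gives at least two positive solutions.

**Example 6.4.** Let $m=3$ and $F_i(\mathbf x)=x_i(M\mathbf x)_i$ for a matrix $M$. Then (M1) holds, and $K=XMX+\operatorname{diag}(|F|)$. Thus (M2) holds if $M$ is $P_0$, by (P2), or if $M\ge0$, by (P3). Condition (M4) holds if $M$ has positive principal minors, or is nonnegative with positive diagonal. So Theorem 3.2 also contains the familiar unique solvability of these matrix scaling equations.

The map $F=(x_1x_2,x_1x_2)^\top$ is of this form and is quasi-$\mathcal M$, but $F(\mathbf x)=\mathbf b$ has no solution when $b_1\ne b_2$. Hence (M4) cannot be omitted from Theorem 3.2.

**Example 6.5.** Let $m=3$, $F_1=-\sum_{j,k\ge2}q_{jk}x_jx_k$, and $F_i=0$ for $i\ge2$. Only the first row of $L$ can be nonzero, and $L_{11}=-2F_1$. So $F$ is quasi-$\mathcal Z$ exactly when $(q_{jk})$ is copositive. By [18], recognizing quasi-$\mathcal Z$-tensors is therefore co-NP-hard already in order three. This is why entrywise sufficient tests such as Theorem 6.2 are useful.

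## 7 Conclusions

By Theorem 4.4, the following conditions on a quasi-$\mathcal Z$-tensor $\mathcal A$ are equivalent:

1. $\mathcal A$ is semi-positive;
2. $(\mathcal A^{-1}\mathbf b)_{++}$ is a single point for each $\mathbf b>\mathbf 0$;
3. every eigenvalue of $\mathcal A$ with a nonnegative eigenvector is positive;
4. for every nonzero $\mathbf y\ge\mathbf 0$, some index $i$ satisfies $y_i(\mathcal A\mathbf y^{m-1})_i>0$.

By Theorem 4.3, no weaker hypothesis on the off-diagonal entries alone makes the first two conditions equivalent.

Our necessity statements concern all diagonal shifts, or all positive ones. They do not characterize unique solvability for one fixed tensor outside these classes. It also remains open which of the splitting iterations for $\mathcal M$-equations have convergent counterparts for quasi-$\mathcal Z$-tensors.
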